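# RIGIDITY OF LAMINATES OF MAXIMAL RANK IN TWO-PHASE OPTIMAL DESIGN SUBJECT TO A CONE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relaxed optimal mixtures of two isotropic conductors under several loads, in a design region free of sources. In the plane, we prove that every design of minimal weight under a strictly feasible bound on the mean compliance is almost everywhere a simple laminate, unless the loads span a space of dimension exactly two. This exception cannot be removed. The result extends to a continuum of compliance constraints, if one counts the loads in the support of the multiplier. For two loads, we also obtain simple laminates with arbitrary differentiable criteria and qualified cone constraints, observed on a nonseparating compact set outside the design region. In dimension three, under compliance constraints, laminates of rank three are confined to points where all but three combinations of the active states have gradients vanishing to infinite order. No regularity of the design is assumed.

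**Key words.** topology optimization, homogenization, laminate, multiple loads, Lagrange multiplier, unique continuation

**AMS subject classifications.** 49Q10, 49K20, 49J45, 35B60

## 1. Introduction.

Amstutz and Ciligot-Travain [5] established a multiplier rule for shape and topology optimization under a cone constraint. They applied it to a continuum of compliance constraints and to a pointwise state constraint. Their conditions concern an optimal domain, which need not exist, because minimizing sequences may develop finer and finer patterns. For two conducting phases, the limits of such sequences are described by homogenization [2, 12, 16]. This leaves the question of which patterns actually occur at an optimum.

For a single state, the answer goes back to Raitums [17] and to Murat and Tartar [16]: simple laminates suffice. The same is known for energy criteria when there are fewer states than space dimensions, or under spherical symmetry [8]. With at least $d$ states in dimension $d$, the pointwise optimality conditions lead instead to sequential laminates of rank up to $d$ [2, 6]. Those of rank $d$ include the isotropic Hashin–Shtrikman composites, and they are optimal for suitable affine boundary data [3, 4, 12]. One would therefore expect additional loads to favor laminates of maximal rank.

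We show that in the plane, when the design region contains no source, the opposite happens. Although the pointwise conditions allow laminates of rank two, they are almost never compatible with the state equation. Counting pure phases among simple laminates, we obtain the following results.

- Under strictly feasible compliance constraints, every locally optimal planar design is a simple laminate almost everywhere, unless the multiplier involves exactly two independent loads (Theorem 4.1). For a bound on the mean compliance, this is a condition on the data alone. In particular, a third independent load of arbitrarily small weight destroys the optimality of the Hashin–Shtrikman composite.
- For two loads, with criteria and qualified constraints observed on a nonseparating compact set outside the design region, every locally optimal planar design is a simple laminate almost everywhere (Theorem 6.1).
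- In dimension three, under compliance constraints involving at least four independent loads, laminates of rank three can occur only where strong unique continuation fails (Theorems 3.3 and 4.1).

To our knowledge, no exclusion of this kind was available for $d$ or more states without a symmetry assumption.

The mechanism is geometric. Gather the states into one vector-valued map. Where the laminate has maximal rank, optimality makes the field in the weak phase an isometry. An identity of Bochner type then forces this isometry to be constant, much as a flat minimal surface must be a plane. The difficulty is that the set in question is merely measurable, whereas the identity involves second derivatives of the field. We overcome it by a blow-up argument in the spirit of partial regularity theory [9]. The main step prevents the multiplier of the pointwise constraints from concentrating on small sets. It uses a convex function whose Laplacian is exactly one on a prescribed small set.

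Some ingredients come from elsewhere. The fields of optimal Hashin–Shtrikman structures are known to derive from Newtonian potentials; see, e.g., [13, 19]. Testing a matrix field against a transport potential is an idea used by Serre [18]. General results on concentrations under differential constraints are given in [11], but we do not rely on them. Multipliers are obtained as in [5].

Section 2 proves an abstract rigidity theorem, and section 3 transfers it to optimal design. Compliance constraints are treated in section 4, the exceptional case in section 5, and state constraints in section 6.

## 2. An abstract result.

Throughout, $d\in\{2,3\}$ and $B_r$ is the ball of radius $r$ centered at the origin. The scalar product of matrices is denoted by a colon. The divergence of a matrix field $V$ with columns $V_j$ is $\sum_j\partial_jV_j$.

### 2.1. Problem statement.

Fix $\kappa>1$, and set $c=d\kappa-1$ and
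$$\mathcal N=\{N\in\mathbb R^{d\times d}_{\rm sym}:\ N\ge0,\ \operatorname{tr}N\le1\}.$$
With $N\in\mathcal N$ we associate
$$\delta=1-\operatorname{tr}N,\qquad P=\kappa I-N,\qquad A(N)=I-\delta P^{-1},\qquad q(B)=(B:P)I-\delta B,\tag{2.1}$$
where $B$ is any symmetric matrix. We have
$$\operatorname{tr}P=c+\delta,\qquad P-\delta I\ge(\kappa-1)I.$$
Thus $A(N)$ is uniformly elliptic, $q(I)=cI$, and $q(B)\ge0$ whenever $B\ge0$. If $\delta>0$, then $q$ is injective, since $q(B)=0$ forces $B$ to be a multiple of $I$.

Let $H$ be a separable real Hilbert space with a symmetric bilinear form $[\cdot,\cdot]$. We consider two cases, labeled by a sign $s$.

- Case $s=1$: the form is the scalar product of $H$.
- Case $s=-1$: $d=2$, $\dim H<\infty$, and the form is nondegenerate with exactly two positive squares.

For a linear map $X:\mathbb R^d\to H$, define $X^*:H\to\mathbb R^d$ by $X^*h\cdot a=[h,Xa]$. We call $R$ an *isometry* if $R^*R=I$. Then $H=\operatorname{ran}R\oplus\ker R^*$, and $s[\cdot,\cdot]$ is a scalar product on $\ker R^*$. Its norm is equivalent to that of $H$, uniformly for bounded $R$.

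Let $\omega\subset\mathbb R^d$ be open, let $N:\omega\to\mathcal N$ be measurable, and let $u\in H^1_{\rm loc}(\omega;H)$. Set
$$X=\nabla u\,P^{-1},\qquad \Lambda=q(I-X^*X).$$
In this section we assume that $(N,u)$ is *stationary*, meaning that
$$\operatorname{div}(\nabla u\,A(N))=0\quad\text{in }\omega,\tag{2.2}$$
$$\Lambda\ge0\quad\text{and}\quad\Lambda:N=0\quad\text{a.e. on }\{\delta>0\}.\tag{2.3}$$
We shall study $u$ near the *set of maximal rank*
$$\mathcal F=\{x\in\omega:\ \delta(x)>0,\ \det N(x)>0\}.$$
Almost everywhere on $\mathcal F$, (2.3) gives $\Lambda=0$, so that $X$ is an isometry.

### 2.2. Basic identities.

Let $R$ be a constant isometry, and let $\psi$ be an $H^2$ solution of $\Delta\psi=c+\delta$ in a ball compactly contained in $\omega$. We measure the deviation of $u$ from $R\nabla\psi$, and that of $X$ from $R$, by
$$z=R^*u-\nabla\psi,\qquad w=u-RR^*u,\qquad Z=R^*X-I,\qquad W=\nabla w\,P^{-1}.$$
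Then $X-R=RZ+W$. We also set
$$Q=(X-R)^*(X-R)=Z^TZ+W^*W,\qquad \Lambda^+=\Lambda\mathbf 1_{\{\delta>0\}},$$
$$L=\Lambda^+-\delta Q,\qquad m=Q:P+(c-X^*X:P)\mathbf 1_{\{\delta=0\}}.$$
Expanding $Q$ shows that
$$m+2\operatorname{tr}(R^*\nabla u)\ \text{ does not depend on }R.\tag{2.4}$$

LEMMA 2.1. *The matrix $\Sigma=D^2\psi-P$ is symmetric and traceless, and*
$$\Sigma=ZP-\nabla z,\qquad\Delta z=\operatorname{div}(\delta Z),\qquad\operatorname{div}(\nabla w\,A(N))=0,\tag{2.5}$$
$$L+mI=\Lambda+q(Q)=-q(Z+Z^T),\tag{2.6}$$
$$\operatorname{div}\operatorname{div}(L+mI)=0.\tag{2.7}$$

*Proof.* The assertions on $\Sigma$ follow from $\operatorname{tr}P=c+\delta$ and $R^*\nabla u=(I+Z)P$. Equation (2.2) reads $\Delta u=\operatorname{div}(\delta X)$. Applying $R^*$ and subtracting $\Delta\nabla\psi=\nabla\delta$ gives the equation for $z$. Applying $I-RR^*$ to (2.2) gives that for $w$.

The first equality in (2.6) follows from the definitions, and the second from $X^*X=I+Z+Z^T+Q$. Finally $Z:P=\operatorname{div}z$, because $\Sigma$ is traceless. Hence
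$$\operatorname{div}\operatorname{div}q(Z+Z^T)=2\Delta\operatorname{div}z-2\operatorname{div}\operatorname{div}(\delta Z)=0.\qquad∎$$

### 2.3. Preliminary lemmas.

The first lemma provides the test functions which will exclude concentrations.

LEMMA 2.2. *Let $E_n\subset B_1$ be measurable sets with $|E_n|\to0$. There exist convex functions $\varphi_n\in C^{1,1}_{\rm loc}(\mathbb R^d)$ such that*
$$\Delta\varphi_n\le1\ \text{ a.e.},\qquad\Delta\varphi_n=1\ \text{ a.e. on }E_n,\qquad\varphi_n\to0\ \text{ in }W^{2,p}(B_1)\quad\forall p<\infty.$$

*Proof.* We drop the index, and we may assume $|E|>0$. By Brenier's theorem [7], there is a convex $1$-Lipschitz function $f$ on $\mathbb R^d$, with $f(0)=0$, whose gradient carries the normalized Lebesgue measure of $E$ to that of $B_1$. By McCann's change of variables theorem [15], its Alexandrov Hessian satisfies $\det D^2f=|B_1|/|E|$ a.e. on $E$. Put $t=(|E|/|B_1|)^{1/d}$ and $g=tf$. The arithmetic-geometric mean inequality gives
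$$\operatorname{tr}D^2g\ge d>1\quad\text{a.e. on }E.\tag{2.8}$$

Call a continuous function $v$ on $\mathbb R^d$ admissible if $v\ge g$ and $\Delta v\le1$ in the sense of distributions. Let $\varphi$ be the infimum of the admissible functions. The paraboloids
$$x\mapsto g(y)+\frac{|x-y|^2}{2d}+\frac{dt^2}2$$
are admissible, so $g\le\varphi\le g+dt^2/2$.

If $v_1$ and $v_2$ are admissible, so is $\frac12(v_1(\cdot+y)+v_2(\cdot-y))$, because $g$ is convex. Thus $\varphi$ is midpoint convex and locally bounded, hence convex. By Perron's argument, $\Delta\varphi\le1$, with equality in the open set $\{\varphi>g\}$. In particular $0\le D^2\varphi\le I$.

At almost every point of $\{\varphi=g\}$, both functions have second order expansions and $D^2g\le D^2\varphi$. By (2.8), almost every point of $E$ therefore lies in $\{\varphi>g\}$.

Finally, $\varphi_n\to0$ locally uniformly. The nonnegative functions $\Delta\varphi_n$ tend to zero as distributions, hence in $L^1_{\rm loc}$. We conclude with $0\le D^2\varphi_n\le(\Delta\varphi_n)I\le I$. ∎

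The function $m$ has no sign, and we shall control it only in the weak norm
$$\|m\|_{*,r}=\sup\Big\{r^{-d}\Big|\int m\zeta\Big|:\ \zeta\in C^1_c(B_r),\ |\nabla\zeta|\le1/r\Big\}.$$

LEMMA 2.3. *Let $L,m\in L^1(B_1)$ satisfy (2.7), and let $\rho<1$. Then, for every $\zeta\in C^{0,1/2}(\mathbb R^d)$ supported in $\overline{B_\rho}$,*
$$\Big|\int m\zeta\Big|\le C_\rho\big(\|L\|_{L^1(B_1)}+\|m\|_{*,1}\big)\|\zeta\|_{C^{0,1/2}}.$$

*Proof.* Let $f$ be the Newtonian potential of $\zeta$, so that $\Delta f=\zeta$ and $\|f\|_{C^2(B_1)}\le C\|\zeta\|_{C^{0,1/2}}$. Choose $\chi\in C_c^\infty(B_1)$ equal to one on $B_\rho$. Then $\zeta=\Delta(\chi f)-g$, with $g=2\nabla\chi\cdot\nabla f+f\Delta\chi\in C^1_c(B_1)$. By (2.7),
$$\int m\zeta=-\int L:D^2(\chi f)-\int mg,$$
and the estimate follows. ∎

The last lemma deals with the system that will be obtained after blow-up.

LEMMA 2.4. *Let $N\in\mathcal N$ be constant. Let $Z\in L^2(B_1;\mathbb R^{d\times d})$ be skew-symmetric, let $z\in H^1(B_1;\mathbb R^d)$ and $w\in H^1(B_1;\ell^2)$, and set $W=\nabla w\,P^{-1}$. Assume that $ZP-\nabla z$ is symmetric and traceless, and that*
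$$\Delta z=\delta\operatorname{div}Z,\qquad\operatorname{div}(\nabla w\,A(N))=0,\qquad\operatorname{div}\operatorname{div}q(Z^TZ+sW^TW)=0,$$
*where either $s=1$, or $s=-1$ and $d=2$. Then $Z$ and $W$ are constant.*

*Proof.* We use an orthonormal basis in which $P=\operatorname{diag}(p_1,\dots,p_d)$. The field $W$ is smooth by elliptic regularity. As for $Z$, we have $\nabla z-\nabla z^T=ZP+PZ$ and $\operatorname{div}z=0$. Hence the skew-symmetric matrix $ZP+PZ-\delta Z$, with entries $(p_i+p_j-\delta)Z_{ij}$, is divergence free.

If $d=2$, it follows that $Z$ is constant. If $d=3$, the axial vector of this matrix is a gradient $\nabla g$. The axial vector of $\nabla z-\nabla z^T$ is divergence free, and it is the product of a constant positive diagonal matrix with $\nabla g$. So $g$ solves an elliptic equation with constant coefficients, and $Z$ is smooth.

Let $V$ stand for $Z$ or $W$. Direct differentiation gives
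$$\begin{aligned}\operatorname{div}\operatorname{div}q(V^TV)={}&2\sum_jp_j|\nabla V_j|^2-\delta|\operatorname{div}V|^2-\delta\sum_{i,j}\partial_iV_j\cdot\partial_jV_i\\&+2V:\big(\Delta(VP)-\delta\nabla\operatorname{div}V\big).\end{aligned}$$
The last term vanishes. For $V=W$, this follows from $\Delta w=\delta\operatorname{div}W$. For $V=Z$, the parenthesis is the symmetric matrix $\Delta(ZP-\nabla z)$.

Next, $|\operatorname{div}V|\le|\nabla V|$. For $Z$, skew-symmetry and $d\le3$ give
$$|\operatorname{div}Z|^2\le(d-1)\sum_{i\ne j}(\partial_jZ_{ij})^2\le\frac{d-1}2|\nabla Z|^2\le|\nabla Z|^2.$$
For $W$, the equation $\operatorname{div}(W(P-\delta I))=0$ reads
$$(\kappa-\delta)\operatorname{div}W=\sum_jN_{jj}\,\partial_jW_j,$$
and $\sum_jN_{jj}=1-\delta<\kappa-\delta$. In both cases we obtain
$$\operatorname{div}\operatorname{div}q(V^TV)\ge2\sum_j(p_j-\delta)|\nabla V_j|^2\ge2(\kappa-1)|\nabla V|^2.$$
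If $s=1$, we add the two inequalities. If $s=-1$, we already know that $Z$ is constant, and we use the inequality for $W$. ∎

### 2.4. Decay of the excess.

We fix a point of $\mathcal F$ which is a Lebesgue point of $N$ and an $L^2$ Lebesgue point of $\nabla u$, and at which $X$ is an isometry. Almost every point of $\mathcal F$ has these properties. We take it as the origin, and write $N_0,\delta_0,P_0,R_0$ for the values of $N,\delta,P,X$ there.

For an isometry $R$ and small $r>0$, define the excess
$$e(r,R)=\inf_\psi\ r^{-d}\int_{B_r}\big(\delta|Z|^2+|\nabla z|^2+|\nabla w|^2+\operatorname{tr}\Lambda^+\big)+\|m\|_{*,r},$$
where $\psi\in H^2(B_r)$ ranges over the solutions of $\Delta\psi=c+\delta$. We have
$$e(r,R)\to0\quad\text{as }r\to0\text{ and }R\to R_0.\tag{2.9}$$
Indeed, $X\to R_0$ in quadratic mean on $B_r$. Hence $Z$ and $\nabla w$ tend to zero in quadratic mean, and $\Lambda$ and $m$ tend to zero in mean. To handle $\nabla z$, take for $\psi$ the sum of $\frac12P_0x\cdot x$ and the Newtonian potential of $(\delta-\delta_0)\mathbf 1_{B_r}$.

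PROPOSITION 2.5. *For every $\tau>0$ there exists $\rho>0$ with the following property. If $r<\rho$ and $R$ is an isometry with $|R-R_0|<\rho$, then there is an isometry $R'$ such that*
$$|R'-R|\le e(r,R)^{1/4},\qquad e(r/2,R')\le\tau\,e(r,R).$$

*Proof.* Suppose that the assertion fails for some $\tau$ along sequences $r_n\to0$ and $R_n\to R_0$. Put $\varepsilon_n^2=e(r_n,R_n)$. Then $\varepsilon_n>0$, since otherwise $R'=R_n$ would do, and $\varepsilon_n\to0$ by (2.9).

We rescale to $B_1$ by setting $u_n(x)=u(r_nx)/r_n$ and $N_n(x)=N(r_nx)$. We choose $\psi_n$ realizing the infimum up to a factor $2$, and we attach the index $n$ to the quantities of section 2.2. Then
$$N_n\to N_0,\qquad\nabla u_n\to R_0P_0,\qquad D^2\psi_n\to P_0\qquad\text{in }L^2(B_1).$$
Choose $t_n\to0$ so slowly that the measure of
$$E_n=\{x\in B_1:\ |N_n(x)-N_0|>t_n\}$$
tends to zero. For large $n$, almost everywhere outside $E_n$, we have
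$$\delta_n\ge\delta_0/2,\qquad\Lambda_n=0,\qquad Z_n+Z_n^T=-Q_n.\tag{2.10}$$
Subsequences will be extracted without relabeling.

*Step 1: weak limits.* We subtract from $z_n$ and $w_n$ their mean values. We may assume that
$$z_n/\varepsilon_n\rightharpoonup z\ \text{ in }H^1(B_1),\qquad\sqrt{\delta_n}\,Z_n/\varepsilon_n\rightharpoonup\sqrt{\delta_0}\,Z\ \text{ in }L^2(B_1).$$
Weak $L^2$ limits can be multiplied by bounded factors that converge in measure. Moreover $\|Q_n\|_{L^1}=O(\varepsilon_n^2)$. So (2.5) and (2.10) show that $Z$ is skew-symmetric, that $ZP_0-\nabla z$ is symmetric and traceless, and that $\Delta z=\delta_0\operatorname{div}Z$.

Expand $w_n$ in the Neumann eigenfunctions of $B_1$, and equip the closed span of its coefficients with $s[\cdot,\cdot]$. By the Gram–Schmidt process, this space embeds isometrically in $\ell^2$ in such a way that the $k$th coefficient lies in the span of the first $k$ basis vectors. After this identification, the $H^1$ bound makes $w_n/\varepsilon_n$ precompact in $L^2(B_1;\ell^2)$.

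Let $w$ be its limit. It solves $\operatorname{div}(\nabla w\,A(N_0))=0$. For $\zeta\in C_c^\infty(B_1)$, we have
$$\int\zeta\,\nabla w_nA(N_n):\nabla w_n=-\int\nabla w_nA(N_n):(w_n\otimes\nabla\zeta).$$
After division by $\varepsilon_n^2$, the right-hand side converges to the corresponding expression for $w$. The local energies therefore converge, and
$$W_n/\varepsilon_n\to W:=\nabla w\,P_0^{-1}\quad\text{strongly in }L^2_{\rm loc}(B_1).\tag{2.11}$$

*Step 2: the main inequality.* Let $\vartheta_n\to0$ in $W^{2,p}_{\rm loc}(B_1)$ for all $p<\infty$. We claim that
$$\int\zeta\,(L_n+m_nI):D^2\vartheta_n=o(\varepsilon_n^2)\qquad\forall\zeta\in C_c^\infty(B_1).\tag{2.12}$$
By (2.6), $L_n+m_nI$ belongs to $L^2$, so (2.7) can be tested with $\zeta\vartheta_n$. The matrix $D^2(\zeta\vartheta_n)-\zeta D^2\vartheta_n$ tends to zero in $C^{0,1/2}$. Since $\|L_n\|_{L^1}+\|m_n\|_{*,1}=O(\varepsilon_n^2)$, Lemma 2.3 gives (2.12).

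Let $\tilde\psi_n$ be $\psi_n-\frac12P_0x\cdot x$, corrected by an affine function so that $\tilde\psi_n\to0$ in $H^2(B_1)$. Its Laplacian $\delta_n-\delta_0$ tends to zero in every $L^p$, $p<\infty$. Hence $\tilde\psi_n\to0$ in $W^{2,p}_{\rm loc}$. Let $\varphi_n$ be given by Lemma 2.2, and choose $\vartheta_n=\tilde\psi_n+\delta_0\varphi_n$. Then
$$D^2\vartheta_n=\Sigma_n+\tilde N_n-N_n,\qquad\tilde N_n:=N_0+\delta_0D^2\varphi_n.$$
The matrix $\tilde N_n$ belongs to $\mathcal N$ and tends to $N_0$ in measure. It satisfies $\tilde N_n\ge N_0\ge\gamma I$ for some $\gamma>0$, and its trace equals one on $E_n$.

We now estimate the integrand of (2.12), omitting the index $n$ on the fields. As $\Sigma$ is symmetric and traceless, (2.5) and (2.6) give
$$(L+mI):\Sigma=2\delta Z:(ZP-\nabla z).$$
On $E_n$ we have $\operatorname{tr}(\tilde N-N)=\delta$. Using $\delta m=\delta\,Q:P$ and (2.3), we find
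$$(L+mI):(\tilde N-N)=\Lambda^+:\tilde N+\delta\,Q:(\kappa I-\tilde N)\ge\gamma\operatorname{tr}\Lambda^+-C|W|^2.$$
Outside $E_n$ we have $L+mI=q(Q)$. Since $q(Z^TZ):D^2\varphi\ge0$, we find there
$$(L+mI):(\tilde N-N)\ge-Ct_n|Z|^2-C|\tilde N-N|\,|W|^2.$$

By (2.11), the functions $|W_n|^2/\varepsilon_n^2$ are locally equi-integrable. The negative terms in the last two inequalities thus contribute $o(\varepsilon_n^2)$. For $\zeta\ge0$, we arrive at
$$\int\zeta\Big(\frac\gamma2\operatorname{tr}\Lambda_n^++\delta_nZ_n:(Z_nP_n-\nabla z_n)\Big)\le o(\varepsilon_n^2).\tag{2.13}$$

*Step 3: strong convergence.* Set
$$a_n=\frac{\nabla z_n-\delta_nZ_n}{\varepsilon_n},\qquad b_n=\frac{\sqrt{\delta_n}\,Z_n(P_n-\delta_nI)^{1/2}}{\varepsilon_n}.$$
Their weak limits are $a=\nabla z-\delta_0Z$ and $b=\sqrt{\delta_0}\,Z(P_0-\delta_0I)^{1/2}$. Expanding the squares gives
$$|a_n|^2+|b_n|^2=\varepsilon_n^{-2}\,\delta_nZ_n:(Z_nP_n-\nabla z_n)+a_n:\nabla z_n/\varepsilon_n.$$
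Likewise $|a|^2+|b|^2=a:\nabla z$, because $Z$ is skew-symmetric and $ZP_0-\nabla z$ is symmetric.

Since $\operatorname{div}a_n=0$ and $z_n/\varepsilon_n\to z$ in $L^2$, an integration by parts shows that $\int\zeta\,a_n:\nabla z_n/\varepsilon_n\to\int\zeta\,a:\nabla z$. Together with (2.13), this yields
$$\limsup_{n\to\infty}\int\zeta\Big(\frac{\gamma\operatorname{tr}\Lambda_n^+}{2\varepsilon_n^2}+|a_n|^2+|b_n|^2\Big)\le\int\zeta\,(|a|^2+|b|^2).$$
By weak lower semicontinuity, we conclude that
$$\frac{\Lambda_n^+}{\varepsilon_n^2}\to0\ \text{ in }L^1_{\rm loc},\qquad\frac{\nabla z_n}{\varepsilon_n}\to\nabla z\ \text{ and }\ \frac{\sqrt{\delta_n}\,Z_n}{\varepsilon_n}\to\sqrt{\delta_0}\,Z\ \text{ in }L^2_{\rm loc}.\tag{2.14}$$

*Step 4: the limit is trivial.* Put $Q=Z^TZ+sW^TW$. By (2.11) and (2.14),
$$L_n/\varepsilon_n^2\to-\delta_0Q,\qquad m_n\mathbf 1_{B_1\setminus E_n}/\varepsilon_n^2\to Q:P_0\qquad\text{in }L^1_{\rm loc}.$$
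We apply (2.12) again, this time with $\vartheta_n=\varphi_n$. The Hessians $D^2\varphi_n$ are bounded and tend to zero in measure, while $\Delta\varphi_n=1$ on $E_n$. Therefore $\int_{E_n}\zeta m_n=o(\varepsilon_n^2)$, and
$$m_n/\varepsilon_n^2\to Q:P_0\quad\text{in the sense of distributions}.\tag{2.15}$$
Passing to the limit in (2.7), we get $\operatorname{div}\operatorname{div}\big((Q:P_0)I-\delta_0Q\big)=0$. By Lemma 2.4, $Z$ and $W$ are constant.

*Step 5: a better isometry.* Let $\overline W_n$ be the mean of $W_n/\varepsilon_n$ over $B_{1/2}$, regarded again as a map into $\ker R_n^*$. Then $W_n/\varepsilon_n-\overline W_n\to0$ in $L^2(B_{1/2})$.

Set $V_n=R_nZ+\overline W_n$. The matrix $R_n^*V_n=Z$ is skew-symmetric, and $V_n^*V_n\to Q$. Hence
$$R_n'=(R_n+\varepsilon_nV_n)(I+\varepsilon_n^2V_n^*V_n)^{-1/2}=R_n+\varepsilon_nV_n+O(\varepsilon_n^2)$$
is an isometry. Since $\nabla z-ZP_0$ is a symmetric traceless gradient, it equals $D^2h$ for a harmonic function $h\in H^2(B_1)$. We put $\psi_n'=\psi_n+\varepsilon_nh$, and we mark with a prime the quantities associated with $(R_n',\psi_n')$.

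Recall that $X_n=R_n+R_nZ_n+W_n$ and $\nabla u_n=R_n(D^2\psi_n+\nabla z_n)+W_nP_n$. By (2.14) we have, in $L^2(B_{1/2})$,
$$\sqrt{\delta_n}\,(X_n-R_n')=o(\varepsilon_n),$$
$$\nabla u_n-R_n'D^2\psi_n'=\varepsilon_n\big(R_n\nabla z+\overline W_nP_0-V_nP_0-R_nD^2h\big)+o(\varepsilon_n)=o(\varepsilon_n).$$
Thus $\sqrt{\delta_n}Z_n'$, $\nabla z_n'$, and $\nabla w_n'$ are $o(\varepsilon_n)$ in $L^2(B_{1/2})$.

It remains to estimate $m_n'$. As $R_n$ and $R_n'$ are isometries, the symmetric part of $(R_n'-R_n)^*R_n'$ is $\frac12(R_n'-R_n)^*(R_n'-R_n)$. By (2.4) we obtain, in $L^1(B_{1/2})$,
$$\begin{aligned}m_n'-m_n&=-2\operatorname{tr}\big((R_n'-R_n)^*\nabla u_n\big)\\&=-(R_n'-R_n)^*(R_n'-R_n):D^2\psi_n'+o(\varepsilon_n^2)=-\varepsilon_n^2\,Q:P_0+o(\varepsilon_n^2).\end{aligned}$$
The test functions defining $\|\cdot\|_{*,1/2}$ form a precompact subset of $C^{0,1/2}$. By Lemma 2.3, the convergence (2.15) is uniform on this set. Hence $\|m_n'\|_{*,1/2}=o(\varepsilon_n^2)$.

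Taking (2.14) into account for $\Lambda_n^+$, we have shown that $e(r_n/2,R_n')=o(\varepsilon_n^2)$. Moreover $|R_n'-R_n|\le C\varepsilon_n\le\varepsilon_n^{1/2}$ for large $n$. This is a contradiction. ∎

### 2.5. Rigidity.

We say that a function $g$ *vanishes to infinite order* at $x_0$ if $\int_{x_0+B_r}|g|^2=O(r^k)$ as $r\to0$, for every $k$.

THEOREM 2.6. *Let $(N,u)$ be stationary, in either case $s=\pm1$. For almost every $x_0\in\mathcal F$, the map $R_0=X(x_0)$ is an isometry, and $\nabla[h,u]$ vanishes to infinite order at $x_0$ for every $h\in\ker R_0^*$.*

*Proof.* Take $x_0=0$ as in section 2.4. Fix $\tau\in(0,1)$, and let $\rho$ be given by Proposition 2.5. By (2.9), we can choose $r<\rho$ such that $e(r,R_0)^{1/4}\sum_{j\ge0}\tau^{j/4}<\rho$. Starting from $R^{(0)}=R_0$, the proposition provides isometries $R^{(j)}$ with
$$e(2^{-j}r,R^{(j)})\le\tau^je(r,R_0),\qquad|R^{(j+1)}-R^{(j)}|\le\tau^{j/4}e(r,R_0)^{1/4}.$$
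The mean of $\delta|X-R^{(j)}|^2$ over $B_{2^{-j}r}$ tends to zero. Hence $R^{(j)}\to R_0$, and so $|R^{(j)}-R_0|\le C\tau^{j/4}$. It follows that
$$\int_{B_{2^{-j}r}}|\nabla u-R_0R_0^*\nabla u|^2\le C\tau^{j/2}.$$
As $\tau$ is arbitrary, $\nabla(u-R_0R_0^*u)$ vanishes to infinite order. Finally, $[h,u]=[h,u-R_0R_0^*u]$ when $R_0^*h=0$. ∎

## 3. Application to shape and topology optimization.

### 3.1. Relaxed designs.

Let $\omega\subset\mathbb R^d$ be a bounded connected open set. It is filled with a strong phase of conductivity $1$ and a weak phase of conductivity $\beta\in(0,1)$. We set $\kappa=1/(1-\beta)$. For a proportion $\theta$ of the strong phase, let
$$\lambda^+_\theta=\theta+(1-\theta)\beta,\qquad\lambda^-_\theta=\big(\theta+(1-\theta)/\beta\big)^{-1}.$$

We recall the description of the set $\mathcal G_\theta$ of effective tensors [2, 14, 20]. We have $\mathcal G_0=\{\beta I\}$ and $\mathcal G_1=\{I\}$. For $0<\theta<1$, $\mathcal G_\theta$ is the convex set of symmetric matrices $A$ such that $\lambda_\theta^-I\le A\le\lambda_\theta^+I$ and
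$$\operatorname{tr}(A-\beta I)^{-1}\le\frac1{\lambda_\theta^--\beta}+\frac{d-1}{\lambda_\theta^+-\beta},\qquad\operatorname{tr}(I-A)^{-1}\le\frac1{1-\lambda_\theta^-}+\frac{d-1}{1-\lambda_\theta^+}.$$
In terms of $\hat N=\kappa I-(1-\theta)(I-A)^{-1}$, the eigenvalue bounds and the second trace bound read
$$0\le\hat N\le\theta I,\qquad\operatorname{tr}\hat N\ge\theta.\tag{3.1}$$

For $N\in\mathcal N$, the tensor $A(N)$ of (2.1) belongs to $\mathcal G_{\operatorname{tr}N}$. It is a sequential laminate with the strong phase as matrix, and its directions of lamination span the range of $N$.

Laminating $A\in\mathcal G_\theta$ with a proportion $t$ of a pure phase $\alpha\in\{\beta,1\}$, with unit normal $\nu$, gives
$$A_t=(1-t)A+t\alpha I-t(1-t)\frac{(A-\alpha I)\nu\otimes(A-\alpha I)\nu}{tA\nu\cdot\nu+(1-t)\alpha}\in\mathcal G_{\theta_t}.\tag{3.2}$$
Here $\theta_t=(1-t)\theta$ if $\alpha=\beta$, and $\theta_t=(1-t)\theta+t$ if $\alpha=1$.

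The set $\mathscr E$ of *designs* consists of the measurable pairs $(\theta,A)$ on $\omega$ with $A\in\mathcal G_\theta$ a.e. A set $\Omega\subset\omega$ corresponds to the design $(\chi_\Omega,\alpha_\Omega I)$, where $\alpha_\Omega=\chi_\Omega+\beta(1-\chi_\Omega)$. For the weak-$*$ convergence of $\theta$ and the $H$-convergence of $A$, the set $\mathscr E$ is compact and the open sets $\Omega$ are dense in it [2].

We call a design *cylindrical* at $x$ if $\lambda^+_{\theta(x)}$ is an eigenvalue of $A(x)$. Proposition 3.4 will justify the name. If $d=2$, (3.1) shows that the other eigenvalue is then $\lambda^-_{\theta(x)}$. In the plane, cylindrical designs are thus exactly the *simple laminates*, pure phases included.

### 3.2. Perturbations and multipliers.

Let $Y$ be a Banach space and $K\subset Y$ a closed convex cone with nonempty interior. We consider the problem
$$(\mathscr P)\qquad\underset{(\theta,A)\in\mathscr E}{\text{minimize}}\ \ J(\theta,A)=\int_\omega\theta\,dx+J_0(A)\quad\text{subject to }G(A)\in-K.$$

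A *perturbation* of $(\theta,A)$ is a curve $t\in[0,t_0]\mapsto(\theta_t,A_t)\in\mathscr E$ issued from $(\theta,A)$ and having a derivative $(\dot\theta,\dot A)$ in $L^\infty(\omega)$ at $t=0$. A feasible design is *locally optimal* if, along each perturbation, the feasible designs with small $t$ do not have a smaller cost. Every minimizer is locally optimal.

We make two assumptions at the design under consideration.

- (H) The maps $J_0$ and $G$ are Fréchet differentiable at $A$ for the $L^\infty$ norm. Their derivatives map weakly-$*$ convergent sequences to norm convergent sequences.
- (CQ) Some perturbation satisfies $G(A)+G'(A)\dot A\in\operatorname{Int}(-K)$.

LEMMA 3.1. *If $(\theta,A)$ is locally optimal and satisfies* (H) *and* (CQ), *there exists $\mu$ in the positive polar cone of $K$ such that $\langle\mu,G(A)\rangle=0$ and, for every perturbation,*
$$\int_\omega\dot\theta\,dx+J_0'(A)\dot A+\langle\mu,G'(A)\dot A\rangle\ge0.\tag{3.3}$$

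*Proof.* By [5, Proposition 2.3], the conclusion holds under (CQ) as soon as the set of pairs
$$\Big(\int_\omega\dot\theta\,dx+J_0'(A)\dot A+a,\ \ G(A)+G'(A)\dot A+y\Big)$$
is convex, where the perturbation, $a>0$, and $y\in\operatorname{Int}K$ are arbitrary.

Take two such pairs and $\lambda\in[0,1]$. Choose sets whose characteristic functions converge weakly-$*$ to $\lambda$. Using the first perturbation on these sets and the second on their complements defines new perturbations. By (H), the derivatives of $J$ and $G$ along them converge to the required convex combination. The remaining small error is absorbed in $a$ and $y$, which range over open convex sets. ∎

We say that a multiplier $\mu$ has *signature* $(n_+,n_-)$ if, for all bounded symmetric fields $\dot A$,
$$J_0'(A)\dot A+\langle\mu,G'(A)\dot A\rangle=-\int_\omega S:\dot A\,dx,\qquad S=\sum_js_j\nabla u_j\otimes\nabla u_j.\tag{3.4}$$
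Here $(u_j)$ is an at most countable family of nonconstant solutions of $\operatorname{div}(A\nabla u_j)=0$ in $\omega$. Their gradients are required to be orthogonal in $L^2(\omega)$, with $\sum_j\|\nabla u_j\|_{L^2}^2<\infty$. Among the signs $s_j$, there are $n_+\le\infty$ equal to $1$ and $n_-<\infty$ equal to $-1$.

In the examples, (3.4) is obtained by diagonalization. It expresses that neither the direct nor the adjoint states have sources in $\omega$.

### 3.3. Pointwise optimality conditions.

Given (3.4), let $H$ be the space of square summable families $(h_j)$, with $[h,h']=\sum_js_jh_jh_j'$. After adjusting additive constants, $u=\sqrt c\,(u_j)_j$ belongs to $H^1_{\rm loc}(\omega;H)$. The matrix $\Lambda$ of section 2.1 becomes
$$\Lambda=c\big((1-S:P^{-1})I+\delta P^{-1}SP^{-1}\big).\tag{3.5}$$

LEMMA 3.2. *Assume (3.3) and (3.4), with $d=2$ or $n_-=0$. Then there is a measurable $N:\omega\to\mathcal N$ such that $(N,u)$ satisfies (2.2) and (2.3), and such that $\mathcal F$ is the set where the design is not cylindrical.*

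*Proof.* Set $N=\theta\hat N/\operatorname{tr}\hat N$ where $0<\theta<1$, and $N=\theta I/d$ elsewhere. The assertion on $\mathcal F$ follows from the definition of $\hat N$. A perturbation can be restricted to any measurable set, so (3.3) gives
$$\dot\theta\ge S:\dot A\quad\text{a.e., for every perturbation.}\tag{3.6}$$

Let $\omega_1=\{0<\theta<1,\ \operatorname{tr}\hat N>\theta\}$. Outside $\omega_1$ we have $A=A(N)$, and we may perturb $N$ into $N+t(N'-N)$ with $N'\in\mathcal N$. Differentiating (2.1) gives
$$c\,(\dot\theta-S:\dot A)=\Lambda:(N'-N).$$
Using a countable dense set of matrices $N'$, we deduce that, almost everywhere outside $\omega_1$, $\Lambda:(N'-N)\ge0$ for all $N'\in\mathcal N$. The choices $N'=N+\delta\,\xi\otimes\xi$, with $|\xi|=1$, and $N'=0$ give (2.3) there.

Consider now $\omega_1$. Lamination with the weak phase has $\dot\theta=-\theta<0$ and $\dot A\le0$. By (3.6), $S$ therefore has a positive eigenvalue almost everywhere in $\omega_1$. Next, apply (3.6) to $(\theta,A+t(A'-A))$, where $A'$ is a measurable selection of $\mathcal G_\theta$. This shows that $A$ maximizes $S:A$ over $\mathcal G_\theta$.

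By rotation invariance, $S$ and $A$ have a common orthonormal eigenbasis. In this basis, $S_{ii}>0$ implies $\hat N_{ii}=0$. Otherwise we could slightly increase $A_{ii}$ within $\mathcal G_\theta$, the second trace bound being strict. On the other hand, since $\hat N\le\theta I$ and $\operatorname{tr}\hat N>\theta$, at least two eigenvalues of $\hat N$ are positive. Hence $\omega_1$ is negligible if $d=2$.

If $d=3$, then $S\ge0$, and we find $S=\sigma\,\xi\otimes\xi$ on $\omega_1$, with $\sigma>0$, $|\xi|=1$, and $N\xi=0$. All the gradients $\nabla u_j$ are parallel to $\xi$, and $A\xi=\lambda_\theta^+\xi=A(N)\xi$. Thus $A(N)\nabla u_j=A\nabla u_j$ throughout $\omega$, which gives (2.2).

Finally, use (3.2) on $\omega_1$ with $\nu\perp\xi$ and either phase. Then $\dot A\xi\cdot\xi=\dot\theta/\kappa$, and $\dot\theta$ takes both signs. So (3.6) forces $\sigma=\kappa$. By (3.5), $\Lambda=(c\delta/\kappa)\,\xi\otimes\xi$, which satisfies (2.3). ∎

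### 3.4. Structure of optimal designs.

We say that $A$ has the *strong unique continuation property* if every solution of $\operatorname{div}(A\nabla v)=0$ in $\omega$ whose gradient vanishes to infinite order at a point is constant. In the plane, every bounded measurable uniformly elliptic $A$ has this property [1]. In dimension three, it holds when $A$ is locally Lipschitz [10].

THEOREM 3.3 (structure of optimal designs). *Let $(\theta,A)$ be a locally optimal design for $(\mathscr P)$ satisfying* (H) *and* (CQ). *Assume that some multiplier has signature $(n_+,n_-)$.*

(i) *Let $d=2$, and suppose that one of the following conditions holds:*
$$n_+\le1;\qquad n_+=2\ \text{ and }\ n_-\ge1;\qquad n_+\ge3\ \text{ and }\ n_-=0.$$
*Then the design is a simple laminate almost everywhere.*

(ii) *Let $d=3$ and $n_-=0$. At almost every point $x_0$ where the design is not cylindrical, there is a subspace of codimension three in $H$ such that $\sum_jh_j\nabla u_j$ vanishes to infinite order at $x_0$ for all $h$ in this subspace. In particular, if $n_+\ne3$ and $A$ has the strong unique continuation property, the design is cylindrical almost everywhere.*

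*Proof.* Take $N$ from Lemma 3.2 and suppose that $|\mathcal F|>0$. Since $X^*X=I$ almost everywhere on $\mathcal F$, we have $n_+\ge d$. This settles the case $n_+<d$.

In all the other cases listed, Theorem 2.6 applies. For almost every $x_0\in\mathcal F$ and every $h\in\ker R_0^*$, the gradient of
$$[h,u]=\sqrt c\,\sum_js_jh_ju_j$$
vanishes to infinite order at $x_0$. The subspace $\ker R_0^*$ has codimension $d$, which proves the first part of (ii).

If $n_++n_->d$, this subspace contains some $h\ne0$. By the orthogonality of the gradients $\nabla u_j$, the solution $[h,u]$ is not constant. This contradicts strong unique continuation, and completes the proof of (i) and (ii). ∎

The conclusion carries over to the sets that approximate the design: their oscillations die out along one direction.

PROPOSITION 3.4. *Let $(\theta,A)$ be cylindrical a.e., and let $\xi$ be a measurable unit field with $A\xi=\lambda_\theta^+\xi$. If the sets $\Omega_n$ converge to $(\theta,A)$ in $\mathscr E$, then*
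$$\operatorname{div}\big((\chi_{\Omega_n}-\theta)\,\xi\big)\to0\quad\text{strongly in }H^{-1}(\omega).\tag{3.7}$$

*Proof.* Write $\alpha_n=\alpha_{\Omega_n}$, so that $\alpha_n-\lambda_\theta^+=(1-\beta)(\chi_{\Omega_n}-\theta)$. Let $v_n\in H_0^1(\omega)$ solve $\Delta v_n=\operatorname{div}((\alpha_n-\lambda_\theta^+)\xi)$. Then $v_n\rightharpoonup0$.

The energy is lower semicontinuous under $H$-convergence on every open subset of $\omega$. Hence
$$\liminf_{n\to\infty}\int_\omega\alpha_n|g-\nabla v_n|^2\ge\int_\omega Ag\cdot g$$
when $g$ is constant on each of finitely many disjoint cubes and zero elsewhere. By density, this holds for all $g\in L^2$. For $g=\xi$, the right-hand side is $\int_\omega\lambda_\theta^+$. Since $\alpha_n\le1$, the integral on the left is at most $\int_\omega\lambda_\theta^+-\|\nabla v_n\|_{L^2}^2+o(1)$. Thus $\nabla v_n\to0$ in $L^2$. ∎

*Remark* 1. Theorem 3.3 does not cover planar signatures with $n_+\ge3$ and $n_-\ge1$, for which the terms in Lemma 2.4 compete. In dimension three, we do not know whether optimal tensors always have the strong unique continuation property.

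## 4. First example.

We turn to the minimum weight problem with multiple loads of [5, section 5].

### 4.1. Problem statement.

Let $\omega=D$ be a bounded Lipschitz domain. The space $\mathcal V$ is either $\{v\in H^1(D):v_{|\Gamma_D}=0\}$, where $\Gamma_D\subset\partial D$ has positive measure, or $H^1(D)/\mathbb R$. A *boundary load* is a continuous linear form $F$ on $\mathcal V$ which vanishes on $H_0^1(D)$. Its state $u\in\mathcal V$ solves
$$\int_DA\nabla u\cdot\nabla v\,dx=\langle F,v\rangle\qquad\forall v\in\mathcal V.\tag{4.1}$$

Let $F(\eta)$ be a boundary load depending continuously on a parameter $\eta$ in a compact metric space $\mathcal I$. Denote its state by $u_A(\eta)$ and its compliance by $C_A(\eta)=\langle F(\eta),u_A(\eta)\rangle$. We minimize $\int_D\theta\,dx$ under one of the constraints
$$C_A(\eta)\le M(\eta)\quad\forall\eta\in\mathcal I,\tag{4.2}$$
$$\int_{\mathcal I}C_A(\eta)\,d\pi(\eta)\le M.\tag{4.3}$$
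In (4.2), $M$ is continuous and $Y=C(\mathcal I)$, so that multipliers are nonnegative measures on $\mathcal I$. In (4.3), $\pi$ is a given finite nonnegative measure and $Y=\mathbb R$. In both cases $K$ is the cone of nonnegative elements.

We assume *strict feasibility*: the design $A=I$ satisfies the constraint with strict inequality. For a measure $\mu$ on $\mathcal I$, we count the independent loads that it involves by
$$n(\mu)=\dim\operatorname{span}\{F(\eta):\ \eta\in\operatorname{supp}\mu\}\in\mathbb N\cup\{\infty\}.$$

### 4.2. Optimal designs.

THEOREM 4.1. *Assume strict feasibility. Then both problems have minimizers, and every locally optimal design has a multiplier. Let $(\theta,A)$ be locally optimal. Set $n=n(\mu)$ for (4.2), where $\mu$ is any multiplier, and $n=n(\pi)$ for (4.3).*

(i) *If $d=2$ and $n\ne2$, then $(\theta,A)$ is a simple laminate almost everywhere.*

(ii) *If $d=3$ and $n\ne3$, then at almost every point where the design is not cylindrical, the state of some nonzero boundary load has a gradient vanishing to infinite order.*

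*Moreover, for (4.3) with $d=2$ and $n(\pi)\ne2$, every minimizing sequence for the problem posed on open sets $\Omega\subset D$ has a subsequence satisfying (3.7), for some minimizer $(\theta,A)$ and some measurable unit field $\xi$.*

*Proof.* The compliance is continuous under $H$-convergence, uniformly in $\eta$ by equicontinuity. So minimizers exist by the compactness of $\mathscr E$.

The derivative of the compliance is
$$\dot C(\eta)=-\int_D\dot A\nabla u_A(\eta)\cdot\nabla u_A(\eta)\,dx.$$
The fields $\nabla u_A(\eta)\otimes\nabla u_A(\eta)$ form a compact subset of $L^1(D)$, which gives (H).

To check (CQ), we laminate with the strong phase. By (3.2) and $0\le I-A\le(1-\beta)I$,
$$\dot A=(I-A)-(I-A)\nu\otimes(I-A)\nu\ge\beta(I-A).$$
Thus $\dot C(\eta)\le0$. Equality implies $A\nabla u_A(\eta)=\nabla u_A(\eta)$, and hence $C_A(\eta)=C_I(\eta)$. By strict feasibility, $G(A)+G'(A)\dot A$ is strictly negative for both constraints. So (CQ) holds and Lemma 3.1 applies.

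For (4.2), consider the operator
$$g\mapsto\int_{\mathcal I}\big(\nabla u_A(\eta),g\big)_{L^2}\,\nabla u_A(\eta)\,d\mu(\eta)$$
on the closed subspace of $L^2(D;\mathbb R^d)$ formed by the gradients of states of boundary loads. It is nonnegative and of trace class. Its rank is $n(\mu)$, since a load is determined by the gradient of its state. Its spectral decomposition gives (3.4) with signature $(n(\mu),0)$.

For (4.3), the same argument applies with $\mu$ replaced by a nonnegative multiple of $\pi$. The signature is then $(n(\pi),0)$ or $(0,0)$. Assertions (i) and (ii) now follow from Theorem 3.3.

By (CQ), a minimizer is a limit of strictly feasible designs, and each of these is a limit of feasible open sets. The infimum over open sets therefore equals the relaxed minimum. Every minimizing sequence has a subsequence converging to a minimizer, and Proposition 3.4 concludes the proof. ∎

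## 5. Second example.

The exception $n=2$ in Theorem 4.1(i) is necessary. This follows from the classical translation bound [12, 14, 20], whose short proof we recall.

Take $d=2$ and $\mathcal V=H^1(D)/\mathbb R$. Let $F_1,F_2$ be the components of the outer normal to $D$, and let $C_A$ be the sum of their compliances. Fix $\theta_0\in(0,1)$ and set
$$a(\theta)=\frac{\kappa-1+\theta/2}{\kappa-\theta/2},\qquad M=\frac{2|D|}{a(\theta_0)}.$$
The constant design $(\theta_0,a(\theta_0)I)$ is the laminate of rank two $A(\theta_0I/2)$. It satisfies $C_A=M$, and it is not a simple laminate.

Consider a set $\Omega$ with $|\Omega|=\bar\theta|D|$. Let $\sigma$ be the matrix whose rows are the two fluxes, and put $\varrho=1/\alpha_\Omega\ge1$. The extension of $\sigma-I$ by zero is divergence free in $\mathbb R^2$. Hence $\sigma$ has mean $I$ and $\det\sigma$ has mean $1$ over $D$. We integrate the pointwise inequality
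$$\varrho|\sigma|^2+2\det\sigma\ge\tfrac12(\varrho+1)(\operatorname{tr}\sigma)^2$$
and use the Cauchy–Schwarz inequality. This gives
$$\frac{C_{\alpha_\Omega I}}{|D|}+2\ge2\Big(\frac1{|D|}\int_D\frac{dx}{\varrho+1}\Big)^{-1}=\frac2{a(\bar\theta)}+2.$$
By density, $C_A\ge2|D|/a(\bar\theta)$ for every design with mean proportion $\bar\theta$. Since $a$ is strictly increasing, the constant design has minimal weight under the constraint $C_A\le M$.

Now add to $C_A$ the compliance of any boundary load outside $\operatorname{span}(F_1,F_2)$, with any positive weight. By Theorem 4.1, the constant design is no longer locally optimal, whatever the bound. For a strictly feasible bound, no locally optimal design contains a laminate of rank two on a set of positive measure.

*Remark* 2. This example shows that, for $n=2$, some minimizers are not simple laminates. We do not settle whether at least one minimizer is always a simple laminate in that case.

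## 6. Third example.

We finish with criteria that are not self-adjoint. Let $d=2$, let $D$ be a bounded Lipschitz domain, and let $\mathcal V$ be defined as in section 4 with $\Gamma_D$ of positive measure. The design region $\omega$ is a subdomain of $D$, and we extend $A$ by $I$ outside $\omega$.

Let $\mathcal Q$ be a compact subset of $D\setminus\overline\omega$ such that $D\setminus\mathcal Q$ is connected. Two boundary loads $F_1,F_2$ are given, with states $y_1,y_2$ defined by (4.1). We take
$$J_0(A)=j(y_{1|\mathcal Q},y_{2|\mathcal Q}),\qquad G(A)=g(y_{1|\mathcal Q},y_{2|\mathcal Q}),$$
where $j:C(\mathcal Q)^2\to\mathbb R$ and $g:C(\mathcal Q)^2\to Y$ are Fréchet differentiable. This includes tracking criteria, as well as pointwise constraints $y_i\le M_i$ on $\mathcal Q$ of the kind considered in [5, section 6]. An unconstrained problem corresponds to a constant $g\in\operatorname{Int}(-K)$, for which (CQ) is automatic.

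THEOREM 6.1. *In this setting, every locally optimal design for $(\mathscr P)$ that satisfies* (CQ) *is a simple laminate almost everywhere.*

*Proof.* The derivative $\dot y_i\in\mathcal V$ solves
$$\int_DA\nabla\dot y_i\cdot\nabla v\,dx=-\int_\omega\dot A\nabla y_i\cdot\nabla v\,dx\qquad\forall v\in\mathcal V.$$
Weak-$*$ convergence of $\dot A$ implies weak convergence of $\dot y_i$ in $\mathcal V$. As $\dot y_i$ is harmonic near $\mathcal Q$, the convergence is uniform on $\mathcal Q$. So (H) holds, and Lemma 3.1 provides a multiplier $\mu$.

The derivative of $j+\langle\mu,g\rangle$ is a pair of signed measures $\mu_1,\mu_2$ on $\mathcal Q$. Let $p_i$ be the adjoint state, which solves $-\operatorname{div}(A\nabla p_i)=\mu_i$ with homogeneous boundary conditions. Since $A=I$ near $\mathcal Q$, it is the sum of a cutoff of the Newtonian potential of $-\mu_i$ and an element of $\mathcal V$. In particular it is $H^1$ away from $\mathcal Q$, and
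$$J_0'(A)\dot A+\langle\mu,G'(A)\dot A\rangle=-\sum_{i=1}^2\int_\omega\dot A\nabla y_i\cdot\nabla p_i\,dx.$$

Let $T$ be the symmetric operator of finite rank on $L^2(\omega;\mathbb R^2)$ with quadratic form
$$(Tf,f)=\sum_{i=1}^2(\nabla y_i,f)\,(\nabla p_i,f).$$
Its range consists of gradients of solutions in $\omega$. Diagonalizing $T$ gives (3.4), where $(n_+,n_-)$ is the signature of $T$. The quadratic form vanishes on the orthogonal complement of $U=\operatorname{span}(\nabla y_1,\nabla y_2)$, so $n_+\le2$. By Theorem 3.3(i), it only remains to exclude the signature $(2,0)$.

Suppose that $T\ge0$ has rank two. Then $T$ vanishes on $U^\perp$, so its range is $U$. For the same reason, its range is $\operatorname{span}(\nabla p_1,\nabla p_2)$. Thus $\nabla p_1$ is a nonzero element of $U$. In other words, $\nabla p_1=\nabla y$ in $\omega$, where $y$ is the state of a nonzero load $F\in\operatorname{span}(F_1,F_2)$.

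By unique continuation, $\nabla p_1=\nabla y$ in the connected set $D\setminus\mathcal Q$. For every $v\in\mathcal V$ vanishing near $\mathcal Q$, we get
$$\langle F,v\rangle=\int_DA\nabla p_1\cdot\nabla v\,dx=0.$$
Since $F$ also vanishes on $H_0^1(D)$, it follows that $F=0$, a contradiction. ∎

## REFERENCES

[1] G. Alessandrini, *Strong unique continuation for general elliptic equations in 2D*, J. Math. Anal. Appl., 386 (2012), pp. 669–676.

[2] G. Allaire, *Shape Optimization by the Homogenization Method*, Appl. Math. Sci. 146, Springer-Verlag, New York, 2002.

[3] G. Allaire and G. Francfort, *Existence of minimizers for non-quasiconvex functionals arising in optimal design*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 15 (1998), pp. 301–339.

[4] G. Allaire and V. Lods, *Minimizers for a double-well problem with affine boundary conditions*, Proc. Roy. Soc. Edinburgh Sect. A, 129 (1999), pp. 439–466.

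[5] S. Amstutz and M. Ciligot-Travain, *Optimality conditions for shape and topology optimization subject to a cone constraint*, SIAM J. Control Optim., 48 (2010), pp. 4056–4077.

[6] N. Antonić and M. Vrdoljak, *Sequential laminates in multiple-state optimal design problems*, Math. Probl. Eng., 2006.

[7] Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math., 44 (1991), pp. 375–417.

[8] K. Burazin and M. Vrdoljak, *Exact solutions in optimal design problems for stationary diffusion equation*, Acta Appl. Math., 161 (2019), pp. 71–88.

[9] L. C. Evans, *Quasiconvexity and partial regularity in the calculus of variations*, Arch. Rational Mech. Anal., 95 (1986), pp. 227–252.

[10] N. Garofalo and F.-H. Lin, *Monotonicity properties of variational integrals, $A_p$ weights and unique continuation*, Indiana Univ. Math. J., 35 (1986), pp. 245–268.

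[11] L. Gennaioli and F. Rindler, *Concentration phenomena and the Vanishing Mass Conjecture*, preprint, arXiv:2608.20899, 2026.

[12] R. V. Kohn and G. Strang, *Optimal design and relaxation of variational problems* I–III, Comm. Pure Appl. Math., 39 (1986), pp. 113–137, 139–182, 353–377.

[13] L. P. Liu, *Hashin–Shtrikman bounds and their attainability for multi-phase composites*, Proc. R. Soc. A, 466 (2010), pp. 3693–3713.

[14] K. A. Lurie and A. V. Cherkaev, *Exact estimates of conductivity of composites formed by two isotropically conducting media taken in prescribed proportion*, Proc. Roy. Soc. Edinburgh Sect. A, 99 (1984), pp. 71–87.

[15] R. J. McCann, *A convexity principle for interacting gases*, Adv. Math., 128 (1997), pp. 153–179.

[16] F. Murat and L. Tartar, *Calcul des variations et homogénéisation*, in Les méthodes de l'homogénéisation: théorie et applications en physique, Eyrolles, Paris, 1985, pp. 319–369.

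[17] U. Raitums, *The extension of extremal problems connected with a linear elliptic equation*, Soviet Math. Dokl., 19 (1978), pp. 1342–1345.

[18] D. Serre, *Divergence-free positive symmetric tensors and fluid dynamics*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 35 (2018), pp. 1209–1234.

[19] G. Siclari and B. Velichkov, *A rigidity result for a global vectorial free boundary problem with a linear datum*, preprint, arXiv:2609.34747, 2026.

[20] L. Tartar, *Estimations fines des coefficients homogénéisés*, in Ennio De Giorgi Colloquium, Res. Notes in Math. 125, Pitman, Boston, 1985, pp. 168–187.
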